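# Parking and Circling in Source Seeking Control of Unicycle Robots: A Threshold at Exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected gradient-ascent law of Li, Jayawardhana, Kamat and Kottapalli brings the position of a unicycle robot to the source of a field. We ask whether the heading settles too. We consider coercive $C^2$ fields whose only critical point is the source and which, near it, are concave up to higher-order terms and drop like $|x|^p+|y|^q$, with $p\ge q\ge2$. This includes every real-analytic strictly concave field with a maximum. If $p/q>3/2$, then for all gains every trajectory parks: its heading converges and its path has finite length. If $p/q<3/2$, then for all gains almost every trajectory circles the source infinitely often. For analytic concave fields with $p/q=3/2$, there is a critical gain ratio, below which every trajectory parks and above which a nonempty open set of trajectories circles.

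## I. Introduction

Reaching a source is often only the first part of a robot's task. A robot that has located a leak may have to take a sample, point a camera or dock, and for this its orientation must settle as well as its position. When the goal position is known, the final orientation can be designed. For instance, Tarshahani *et al.* [3] compute the total turning of a unicycle under angular feedback linearization, and show how the gains can prevent spiralling. In source seeking the steering is dictated by an unknown field, and the final approach may depend on its shape.

In [1], Li *et al.* propose to make the longitudinal and angular velocities proportional to the two body-frame components of the measured gradient. They prove that the position converges to the source for radially unbounded strictly concave fields and all positive gains. In [2], the law is combined with control barrier functions, and convergence of the position is again the objective. The invariance argument of [1] gives convergence to a circle of equilibria, one for each heading at the source. It does not say whether the robot selects one of them.

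For a point that follows the gradient without a rolling constraint, the corresponding questions are classical. A convergent trajectory of an analytic gradient has finite length [4] and a limiting secant direction [5]. Recently, Bégout *et al.* [6] obtained alignment rates at nondegenerate extrema with simple spectrum. Spiralling is possible for smooth convex functions that are not analytic [7], and trajectories of horizontal gradients of polynomials can have infinite length [8]. These results do not apply to the law of [1], whose steering term is not part of the gradient or the horizontal gradient of the field. We know of no earlier result that decides from the shape of the source whether this robot stops turning.

Our main contributions concern sources of type $|x|^p+|y|^q$, in the sense of Assumptions 1 and 2 below.

1. For $p/q>3/2$, we prove that every trajectory parks, whatever the gains. Almost every trajectory arrives along the flat axis, at a distance of order $t^{-1/(p-2)}$ and with unbounded path curvature.
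2. For $p/q<3/2$, we prove that almost every trajectory circles the source forever, whatever the gains.
3. For $p/q=3/2$, we prove that a small gain ratio gives parking and a large one gives almost sure circling. For analytic concave fields, a single critical ratio separates parking of all trajectories from circling of an open set.

In particular, an analytic concave source with a nonsingular Hessian almost never lets the robot park, whereas one with a Hessian of rank one always does. The fields simulated in [1] lie on both sides of the threshold.

We borrow three ideas. The normal form of a convex function is due to Schulz [9]. Proving almost-everywhere statements with a density follows Rantzer [10]. The interpretation of the gain ratio as a wheelbase comes from the bicycle kinematics studied in [11].

Section II formulates the problem. Section III states the main results and proves those on parking and circling. Examples are given in Section IV and conclusions in Section V. The critical ratio is treated in the Appendix.

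## II. Problem Formulation

Let $z=(x,y)$ be the position and $\theta$ the heading, and put $v=(\cos\theta,\sin\theta)$ and $n=(-\sin\theta,\cos\theta)$. For a field $J$ with gradient $g=\nabla J$, the law of [1] sets the longitudinal velocity to $k_1\langle g,v\rangle$ and the angular velocity to $k_2\langle g,n\rangle$, with $k_1,k_2>0$. The opposite sign convention for $n$ gives the same system after $\theta\mapsto\theta+\pi$. After rescaling time, the closed loop is

$$\dot z=av,\qquad \ell\dot\theta=b,\qquad a=\langle g,v\rangle,\quad b=\langle g,n\rangle,\quad \ell=\frac{k_1}{k_2}. \tag{1}$$

The point $z+\ell v$ moves with velocity $g(z)$. Thus the robot is the rear wheel of a bicycle of length $\ell$, whose front wheel follows the gradient measured at the rear.

We place the source at the origin and write $f=J(0)-J$. The notation $F_1\asymp F_2$ means that $F_1/F_2$ lies between two positive constants.

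**Assumption 1.** The field $J$ is $C^2$, tends to $-\infty$ at infinity, and has the origin as its only critical point.

**Assumption 2 (type $(p,q)$).** There are real numbers $p\ge q\ge2$ and orthonormal coordinates such that $f=f_0+r$ near the origin. Here $f_0$ is convex and $C^2$ and, with $N=|x|^p+|y|^q$,

$$f_0\asymp N,\qquad \partial_x^i\partial_y^jr=o\big(N^{1-i/p-j/q}\big)\quad(i+j\le2).$$

We write $\nu=p/q$. The next assumption is used only for the critical ratio.

**Assumption 3.** We have $\nu=3/2$, and $f_0=P$ satisfies $P(\lambda^2x,\lambda^3y)=\lambda^{2p}P(x,y)$ for $\lambda>0$, $P(x,-y)=P(x,y)$, and $P_y>0$ for $y>0$.

The following is essentially the planar case of the normal form in [9].

**Lemma II.1.** *Let $J$ satisfy Assumption 1 and be real-analytic and concave near the source. Then Assumption 2 holds with even integers $p,q$. If $\nu=3/2$, Assumption 3 holds too.*

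*Proof.* Let $q$ be the order of $f$ at the origin. The leading form of $f$ is convex and nonnegative, so its zero set is the origin or a line. In the first case take $p=q$ and let $f_0$ be this form.

In the second case take the line as the $x$-axis, and let $p>q$ be the order of $f(x,0)$. Convexity gives $0\le2f(x,y)\le f(2x,0)+f(0,2y)\le CN$. Hence the Taylor series has no monomial $x^iy^j$ of weight $i/p+j/q<1$. Its part $P$ of weight one is the limit of $h^{-1}f(h^{1/p}x,h^{1/q}y)$ as $h\to0$, so it is convex and nonnegative.

The polynomial $P$ is positive on the axes away from the origin. If it vanished at a point off the axes, it would vanish on the segment from that point to the origin, and on all weighted dilates of the segment. These cover an open set, which is impossible. So $P\asymp N$, and Taylor's formula gives the bounds on $r=f-P$. The orders $p,q$ are even because $f\ge0$.

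If $\nu=3/2$, then $(p,q)=(6k,4k)$, and $2i+3j=12k$ forces $j$ to be even. So $P(x,\cdot)$ is a nonconstant even convex polynomial, and $P_y>0$ for $y>0$. ∎

Let $\varphi$ be the polar angle of $z$, and follow $\varphi$ and $\theta$ continuously in time. A trajectory *parks* if $\theta$ converges and the path has finite length. It *circles* if $\varphi$ and $\theta$ both tend to $+\infty$ or both tend to $-\infty$.

**Final approach problem:** Given $J$ and the gain ratio $\ell$, decide whether the trajectories of (1) park or circle.

"Almost every" refers to Lebesgue measure on the initial poses $(z,\theta)$. We exclude the equilibria, which are the poses with $z=0$.

## III. Closed-Loop Analysis

Assumptions 1 and 2 hold throughout. "Late" means for sufficiently large $t$. Positive constants $c,C$ depend only on $J$ unless stated otherwise.

### A. Preliminary estimates

Differentiation along (1) gives

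$$\dot f=-a^2,\qquad \dot a=-a\,v^\top\nabla^2f\,v+b^2/\ell,$$

$$\frac{d}{dt}\Big(\tfrac12|z|^2+\ell\langle z,v\rangle\Big)=\ell a+\langle g,z\rangle. \tag{2}$$

Whenever $a=0$, we have $\dot a=|g|^2/\ell>0$. As in [1], LaSalle's principle then gives $z\to0$. It also follows that $a$ has at most one zero. Every trajectory is therefore either *reversing*, with $a<0$ always, or *forward*, with $a>0$ at late times. If $\theta$ converges, the robot eventually advances monotonically in the limiting direction, so its path has finite length. To prove parking it suffices to prove that $\theta$ converges.

Let $s$ be arclength and $\kappa=d\theta/ds$. If $a>0$ and $\alpha$ is the argument of $g$ with $|\alpha-\theta|<\pi/2$, then

$$\ell\kappa=\tan(\alpha-\theta). \tag{3}$$

The level curve through $z$ has length of order $L=f^{1/p}$ and width of order $W=f^{1/q}$. Both decrease along trajectories. Put

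$$\varepsilon=\frac WL,\qquad \Lambda=\frac{\ell W^2}{L^3}=\ell L^{2\nu-3},\qquad \tau=-\log f .$$

The number $\Lambda$ governs the analysis. It tends to $0$ if $\nu>3/2$, tends to $\infty$ if $\nu<3/2$, and equals $\ell$ if $\nu=3/2$. With $T=\operatorname{diag}(L,W)$, define

$$Z=(X,Y)=T^{-1}z,\qquad G=Tg/f,\qquad H=T\,\nabla^2f\,T/f .$$

**Lemma III.1.** *There is $C_0\ge1$ such that, near the source,*

$$C_0^{-1}\le|Z|\le C_0,\quad |G|\le C_0,\quad \langle G,Z\rangle\le-\tfrac12,\quad H\succeq-o(1)I. \tag{4}$$

*Put $\delta=1/(4C_0)$ and $\mu=4C_0^2\varepsilon$.*

*(a) If $|X|\le\delta$, then $|Y|\ge\delta$, and $g$ makes an angle at most $\mu$ with $(0,-\operatorname{sgn}y)$.*

*(b) If $X\le\delta$, then $g_x\ge-\mu|g_y|$.*

*Proof.* The bounds on $Z$ follow from $f\asymp N$. Freeze $T$ and $f$ at $z$. The function $F(\cdot)=f_0(T\,\cdot)/f$ is convex and uniformly bounded on any fixed ball. So $\nabla F(Z)$ is bounded, $\nabla^2F\succeq0$, and $\langle\nabla F(Z),Z\rangle\ge F(Z)=1+o(1)$. The remainder $r$ contributes $o(1)$ to $G$ and $H$. This proves (4).

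If $|X|\le\delta$, or if $X\le\delta$ and $G_1<0$, then $XG_1\ge-1/4$, and hence $YG_2\le-1/4$. Thus $|Y|,|G_2|\ge\delta$ and $|g_x/g_y|=\varepsilon|G_1/G_2|\le\mu$. This gives (a) and (b). ∎

By (4), $\langle g,z\rangle<0$ near the source. On a forward trajectory, $v$ is therefore never a positive multiple of $z$ at late times, and $\theta-\varphi$ is bounded. To prove circling it suffices to prove $|\varphi|\to\infty$.

**Lemma III.2.** *Every reversing trajectory parks.*

*Proof.* Integrating (2) from a late time $t$ to infinity gives

$$\tfrac12|z|^2+\ell\langle z,v\rangle\ge\ell\int_t^\infty|a|\ge\ell|z|.$$

The angle $\chi$ from $z$ to $v$ therefore satisfies $\cos\chi\ge1-|z|/(2\ell)$. So $|z|$ decreases, $\chi=O(|z|^{1/2})$, and

$$\left|\frac{d\varphi}{d|z|}\right|=\frac{|\tan\chi|}{|z|}=O(|z|^{-1/2}).$$

This is integrable at zero. Hence $\varphi$ converges, and so does $\theta$. ∎

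The next lemma shows that typical trajectories must bend a great deal. Starting from any late time, let

$$E=\frac1\ell\int(1+\ell^2\kappa^2)\,ds .$$

**Lemma III.3.** *Almost every trajectory is forward and satisfies $\limsup_{t\to\infty}E/\tau\ge1/p$.*

*Proof.* Let $\mathcal F$ be the vector field (1). Since $\partial_\theta a=b$ and $\partial_\theta b=-a$,

$$\operatorname{div}(\mathcal F/a)=-(1+\ell^2\kappa^2)/\ell .$$

On $\{\pm a>0\}$, the field $f\mathcal F/a^2$ has $\tau$ as its time. Let $\Psi_u$ be its flow and $E_u$ the increment of $E$ during time $u$. Define the measure $d\mathcal M=(|a|/f)\,dx\,dy\,d\theta$. As $ds/d\tau=f/|a|$, Liouville's formula gives

$$\mathcal M(\Psi_u\mathcal B)=\int_{\mathcal B}e^{\mp E_u}\,d\mathcal M .$$

The density is at most $Cf^{-1/q}$, and $\{f\le h\}$ has area at most $Ch^{1/p+1/q}$. Summing over dyadic levels gives $\mathcal M\{0<f\le h\}\le Ch^{1/p}$. Hence $\mathcal M(\Psi_u\mathcal B)\le Ce^{-u/p}$ for sets $\mathcal B$ in a small sublevel set of $f$.

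If $\mathcal B$ consists of reversing poses, the measure of $\Psi_u\mathcal B$ is nondecreasing, so $\mathcal M(\mathcal B)=0$. Next fix $\rho<1/p$ and an integer $j$. Let $\mathcal B$ consist of the poses with $a>0$ and $E_u\le\rho u+j$ for all $u\ge0$. Then $\mathcal M(\mathcal B)\le Ce^{j+\rho u-u/p}\to0$.

Every exceptional trajectory lies in one of countably many such sets at some integer time. Preimages of null sets under the flow of (1) are null. ∎

### B. Parking at thin sources

We first show that the robot cannot keep turning unless it keeps overshooting the source in the flat direction.

**Lemma III.4.** *Let $\nu>1$. A forward trajectory parks if $X\le\delta$ at all late times, or if $X\ge-\delta$ at all late times.*

*Proof.* By reflection, consider the first case. By Lemma III.1(b), $g$ has a continuous argument with $|\alpha|\le\pi/2+\mu$. Choose the heading so that $|\alpha-\theta|<\pi/2$. Then $|\theta|<\pi+\mu$, and $\mu$ decreases to zero.

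Suppose that after a late time $t_0$ the heading crosses $[\theta_1,\theta_2]\subset(0,\pi)$ upwards, where $\theta_1\ge2\mu(t_0)$. During the crossing, (3) gives $\ell\kappa\le\cot(\theta_1/2)$, while $dy/ds=\sin\theta$. Since $|y|\le C_0W(t_0)$, we obtain

$$\ell(\theta_2-\theta_1)\tan(\theta_1/2)\min(\sin\theta_1,\sin\theta_2)\le2C_0W(t_0). \tag{5}$$

The same holds for a downward crossing of $[-\theta_2,-\theta_1]$. If $\theta$ did not converge, it would cross one fixed interval of this kind at arbitrarily late times. This contradicts (5). ∎

**Proposition III.5.** *Let Assumptions 1 and 2 hold.*

*(i) If $\nu>3/2$, every trajectory parks, for all gains. The same holds if $\nu=3/2$ and $\ell$ is sufficiently small.*

*(ii) If $\nu>3/2$, then for almost every trajectory the limiting heading is parallel to the $x$-axis, $|z(t)|\asymp t^{-1/(p-2)}$, and $\int\kappa^2ds=\infty$ on every final part of the path.*

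*Proof.* (i) By Lemma III.2, we need only consider forward trajectories. Take a late interval starting at $t_0$ on which $|X|\le\delta$, and on which, say, $y>0$. A subscript $0$ denotes the value at $t_0$, and $s$ is measured from $t_0$.

Let $\gamma$ be the signed angle from $(0,-1)$ to $v$, and put $\hat\gamma=\max(|\gamma|-\mu_0,0)$. By Lemma III.1(a) and (3),

$$\hat\gamma<\pi/2,\qquad \ell\,\frac{d\hat\gamma}{ds}\le-\tan\hat\gamma\quad\text{where }\hat\gamma>0. \tag{6}$$

Hence $\sin\hat\gamma\le e^{-s/\ell}$. For $s\le\ell/2$ it follows that

$$-\frac{dy}{ds}=\cos\gamma\ge\sqrt{1-e^{-2s/\ell}}-\mu_0\ge\sqrt{s/\ell}-\mu_0 .$$

Suppose that the path on this interval has length at least $s_1=\delta L_0/2$. Since $y$ stays positive,

$$\tfrac23s_1^{3/2}\ell^{-1/2}\le C_0W_0+\mu_0s_1\le CW_0 .$$

This says that $\Lambda_0\ge\Lambda_-$, for a constant $\Lambda_->0$ depending only on $J$.

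Under either hypothesis of (i), $\Lambda<\Lambda_-$ at late times. A passage from $|X|=\delta$ to $|X|=\delta/2$ requires length at least $s_1$, so it is impossible. There remain two cases:

- $|X|\le\delta$ at all late times;
- $|X|\ge\delta/2$ at all late times, so that $x$ has a fixed sign.

Lemma III.4 applies in both.

(ii) In the first case, say with $y>0$, there is a late time at which $|\gamma|<\pi/2$, because $y\to0$. By (6), $|\gamma|$ then stays below a constant smaller than $\pi/2$. The direction of $g$ tends to $(0,-1)$, so $\kappa$ is eventually bounded. Thus $E$ is bounded, and these trajectories form a null set by Lemma III.3. The same lemma and the finiteness of the length give $\int\kappa^2ds=\infty$ almost everywhere.

In the second case, say with $x<0$, we have $|x|\asymp L$ and $y=o(|x|)$. Since $z=-\int_t^\infty v\,ds$ and $v$ converges, $\theta\to0$.

To obtain the rate, we allow constants to depend on $\ell$. On the part of the path with abscissa between $2x(t)$ and $x(t)$, we have $L\asymp L(t)$. The mean value theorem gives a time $t_0$ in this part with $|\theta(t_0)|\le C\varepsilon(t)$. Apply (5) with $\theta_2=2\theta_1=|\theta(t)|$. Either $|\theta(t)|\le C\varepsilon$ or $|\theta(t)|^3\le CW$. Since $\nu>3/2$, both give $|\theta|\le CW^{1/3}$.

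Put $R(t)=-\int_t^\infty\langle g,z\rangle\,dt'$. By (2),

$$R=\tfrac12|z|^2+\ell\int_t^\infty\big[1-\cos(\theta(t')-\theta(t))\big]a(t')\,dt' .$$

The last term is $O(LW^{2/3})=o(L^2)$, so $R\asymp L^2$. By (4), $-\dot R\asymp f\asymp R^{p/2}$. Integration gives $|z|\asymp L\asymp t^{-1/(p-2)}$. ∎

The rate in (ii) is that of the unconstrained gradient flow of $|x|^p$. The rolling constraint shows itself instead in the unbounded curvature.

### C. Circling at round sources

**Proposition III.6.** *Let Assumptions 1 and 2 hold. If $\nu<3/2$, almost every trajectory circles, for all gains. The same holds if $\nu=3/2$ and $\ell$ is sufficiently large.*

*Proof.* It suffices to find $\Lambda_+$, depending only on $J$, such that the conclusion holds whenever $\Lambda\ge\Lambda_+$ at late times. By Lemma III.3, we need only consider forward trajectories.

Let $e=(\cos\psi,\sin\psi)$ be the direction of $T^{-1}v$, and put

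$$A=\langle G,e\rangle,\qquad K=G_2\cos\psi-\varepsilon^2G_1\sin\psi,\qquad D=\sqrt{\cos^2\psi+\varepsilon^2\sin^2\psi}.$$

Then $v=(\cos\psi,\varepsilon\sin\psi)/D$, and

$$a=\frac{fA}{LD},\qquad b=\frac{fK}{WD},\qquad \frac{\partial\theta}{\partial\psi}=\frac{\varepsilon}{D^2}. \tag{7}$$

A prime denotes differentiation with respect to $\sigma$, where $d\sigma=ds/(LD)$. With $B=\operatorname{diag}(1/p,1/q)$ and $\beta=1/q-1/p$, we obtain $\tau'=A$ and

$$Z'=e+ABZ,\qquad G'=-He+A(I-B)G,$$

$$\psi'=\frac{D^3K}{\Lambda A}+\beta A\sin\psi\cos\psi. \tag{8}$$

Note that $\sigma\to\infty$, since $\tau\to\infty$ and $A\le C_0$.

Consider the normalized angular momentum $M=X\sin\psi-Y\cos\psi$. It has the sign of $\dot\varphi$. From (8),

$$M'=\Big(\frac{\sin^2\psi}{p}+\frac{\cos^2\psi}{q}\Big)AM+\langle Z,e\rangle\frac{D^3K}{\Lambda A}.$$

Hence, where $M\ne0$,

$$|M|'\ge\frac{A|M|}{p}-\frac{C}{\Lambda A}. \tag{9}$$

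Decomposing $Z$ along $e$ and its normal in (4) gives $1/2\le C_0(A+|M|)$. Thus $|M|\le\delta$ implies $A\ge\delta$. For large $\Lambda_+$, the right side of (9) is then positive at $|M|=\delta$. So either $|M|<\delta$ at all late times, or $|M|\ge\delta$ at all late times.

In the first case $A\ge\delta$, and (7) gives

$$\frac{dE}{d\tau}=\frac{D}{\Lambda A}\Big(\varepsilon^2+\frac{K^2}{A^2}\Big)\le\frac C\Lambda .$$

For large $\Lambda_+$ this is below $1/(2p)$. These trajectories form a null set by Lemma III.3.

In the second case we may assume $M\ge\delta$, by reflection. Then $\varphi$ is increasing, and we must show that it is unbounded. The polar angle $\Phi$ of $Z$ differs from $\varphi$ by less than $\pi/2$, and

$$\Phi'=\frac{M}{|Z|^2}+\beta A\sin\Phi\cos\Phi\ge c_1-A,\qquad c_1=\frac{\delta}{C_0^2}. \tag{10}$$

By (4) and (8), $A'\le\eta+CA+C/(\Lambda A)$, where $\eta\ge0$ tends to zero. Consequently,

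$$(A^2)'\le C\big(A^2+\eta^2+\Lambda^{-1}\big).$$

By Gronwall's inequality, we can choose $A_0>0$ and then $\Lambda_+$ with the following property. If $A<A_0$ at a late time, then $A\le c_1/2$ during the next $\sigma$-interval of length $4\pi/c_1$. On that interval, (10) makes $\Phi$ increase by at least $2\pi$, so $\varphi$ increases by at least $\pi$.

Finally, increase $\Lambda_+$ so that $A_0\delta/p>C/(\Lambda_+A_0)$, with $C$ as in (9). If $A\ge A_0$ at all late times, then $M$ grows without bound by (9), which contradicts $|M|\le C_0$. Hence $A<A_0$ at arbitrarily late times, and $\varphi\to\infty$. ∎

### D. The critical exponent

For $\nu=3/2$, the two propositions leave an intermediate range of gains. The next result shows that the property "every trajectory parks" is lost at a single value.

**Proposition III.7.** *Let Assumptions 1–3 hold. There is $\ell^*\in(0,\infty)$, depending only on $P$, such that:*

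*(i) if $k_1/k_2<\ell^*$, every trajectory parks;*

*(ii) if $k_1/k_2>\ell^*$, the trajectories from a nonempty open set of initial poses circle.*

The Appendix gives the proof and characterizes $\ell^*$ through a scalar differential equation.

## IV. Examples

### A. The test fields of [1]

The simulations in [1] use three fields, written in coordinates $(z_1,z_2)$. Each satisfies Assumption 1.

The fields $-z_1^2-z_2^2$ and $-z_1^2-(z_2-z_1^2)^2$ have type $(2,2)$. By Proposition III.6, almost every trajectory circles, and no choice of the gains prevents this.

The third field is $-z_1^2-(z_2^2-z_1^3)^2$. With $(x,y)=(z_2,z_1)$,

$$f=x^4+y^2-2x^2y^3+y^6 .$$

Although it is described as concave in [1], this field is not concave near the source, since $f_{xx}(0,y)=-4y^3$. It nevertheless satisfies Assumption 2 with $f_0=x^4+y^2$. By Proposition III.5, every trajectory parks. Almost every trajectory arrives parallel to the $z_2$-axis, with $|z|\asymp t^{-1/2}$.

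### B. Flattening a source

Consider $J=-|x|^p-y^2$. Almost every trajectory circles for $2\le p<3$, and every trajectory parks for $p>3$. At $p=3$ there is a critical gain ratio. Weakening the signal in one direction thus makes the robot settle.

More generally, let $J$ satisfy Assumption 1 and be analytic and concave near the source. If its Hessian there has rank two, the type is $(2,2)$, and almost every trajectory circles. If the rank is one, Lemma II.1 gives $q=2$ and $p\ge4$, and every trajectory parks. With rank zero all three regimes occur, as shown by $-x^4-y^4$, $-x^6-y^4$ and $-x^8-y^4$.

## V. Conclusions

For sources of type $(p,q)$, the final approach under the projected gradient-ascent law is decided by comparing $\ell W^2$ with $L^3$. Level sets thinner than the semicubical scaling $W\asymp L^{3/2}$ force parking, and rounder ones produce circling almost surely. At that scaling the gain ratio decides.

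We have not determined the behavior at $\ell=\ell^*$. We also do not know whether circling has full measure for every $\ell>\ell^*$, having proved this only for large $\ell$. All results concern exact gradient measurements.

## Appendix: Proof of Proposition III.7

### A. The limit system

We now freeze the scale. For a constant $\lambda>0$, write $z=(\lambda^2X,\lambda^3Y)$, $f_\lambda(Z)=\lambda^{-2p}f(z)$ and $G=-\nabla f_\lambda$. Define $e,A,K,D$ as before, with $\varepsilon=\lambda$. The computation (7) shows that, after a positive change of time, (1) becomes

$$\dot Z=Ae,\qquad \ell\dot\psi=D^3K. \tag{11}$$

As $\lambda\to0$, we have $f_\lambda\to P$ in $C^2$ on compact sets. Solutions with convergent initial states therefore converge, on compact time intervals, to solutions of

$$\dot Z=Ae,\qquad \ell\dot\psi=-|\cos\psi|^3\cos\psi\,P_Y,\qquad A=-\langle\nabla P,e\rangle. \tag{12}$$

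This system preserves the sign of $\cos\psi$, and $\dot P=-A^2$. At a point with $Y\ne0$ and $A=0$, we have $\cos\psi\ne0$ and

$$\ell\dot A=|\cos\psi|^3P_Y^2>0. \tag{13}$$

By LaSalle's principle, *no forward orbit of (12) stays in a compact subset of $\{Y\ne0\}$.*

Where $Y$, $\cos\psi$ and $A$ are positive, the orbits are graphs $Y(X)$. Their slope $w=\tan\psi$ satisfies

$$\ell\,\frac{dw}{dX}=-\frac1{\Pi(X,Y)-w},\qquad w<\Pi:=-\frac{P_X}{P_Y}. \tag{14}$$

Solutions of (14) are understood to be positive. They are strictly concave, and they remain bounded to the right because $P$ decreases. By the preceding observation, each extends to the right until $Y\to0$ at a finite abscissa $X_1$. Since $\Pi(\lambda^2X,\lambda^3Y)=\lambda\Pi(X,Y)$, the dilations $(X,Y)\mapsto(\lambda^2X,\lambda^3Y)$ preserve (14).

We use two kinds of solutions.

- An *arch* is a solution on $(X_0,0)$, with $-\infty\le X_0<0$, such that $Y/|X|^{3/2}\to0$ as $X\downarrow X_0$.
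- A *tip solution* is a maximal solution on $(X_0,X_1)$, with $-\infty<X_0<0$, such that $Y\to0$ and $w\to+\infty$ as $X\downarrow X_0$.

Let $\ell_L\in[0,\infty]$ be the infimum of those $\ell$ for which an arch exists. Let $\ell_R$ be the same number for the mirror image $P(-X,Y)$. Define

$$\ell^*=\max(\ell_L,\ell_R).$$

**Lemma A.1.** *If $\ell>\ell_L$, every tip solution has $X_1>0$, and any two tip solutions are dilates of each other.*

*Proof.* For $X<0$, put $U=Y/|X|^{3/2}$ and $V=|X|\,dU/dX$. Then $V=w/|X|^{1/2}+\frac32U$. While $V>0$, equation (14) reads

$$V\frac{dV}{dU}=2V-\frac34U-\frac1{\ell(\Gamma-V)},\qquad V<\Gamma(U):=\Pi(-1,U)+\frac32U. \tag{15}$$

The intercept of the tangent line is

$$m=Y-Xw=|X|^{3/2}(V-U/2).$$

On an arch, concavity gives $m\ge Y(0^-)\ge0$. So $V\ge U/2$, and $U$ increases from $0$ to $\infty$. Choose an arch for a parameter $\ell_0<\ell$, and denote its function by $V_0(U)$.

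For a tip solution with parameter $\ell$, we have $V\to\infty$ as $U\to0$. Hence $V(\Gamma-V)\to0$ along some sequence $U\to0$, for otherwise (15) would bound $dV/dU$. Put $\Delta=V_0^2-V^2$. Along that sequence,

$$\Delta\le2V(\Gamma-V)+(\Gamma-V)^2\to0 .$$

Where $\Delta>0$, equation (15) and $\ell_0\le\ell$ give

$$\frac{d\Delta}{dU}\le4(V_0-V)\le\frac{4\Delta}{V}.$$

Gronwall's inequality yields $V\ge V_0\ge U/2$. In particular $V$ never vanishes and $U$ increases. Thus $X_1\ge0$, and the part of the tip solution in $X<0$ is itself an arch.

The comparison used only $\ell_0\le\ell$. Applied to two tip solutions, it shows that they have the same function $V(U)$, so they are dilates.

It remains to exclude $X_1=0$. Consider an arch with parameter $\ell$ and $Y(0^-)=0$. As $X\to0$, we have $\Pi=Y^{1/3}\Pi(-U^{-2/3},1)\to0$. By concavity and (14), $w$ tends to a finite limit $-k<0$, and $dw/dX\to-1/(\ell k)$. Hence $Y\sim k|X|$ and $m\sim X^2/(2\ell k)$, so that

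$$U(V-U/2)=\frac{mY}{|X|^3}\to\frac1{2\ell}.$$

For the $\ell_0$-arch, this quantity tends to $1/(2\ell_0)$ if its final height is zero, and to infinity otherwise. Either limit contradicts $V\ge V_0$. ∎

### B. Parking for $\ell<\ell^*$

By reflection, assume $\ell<\ell_L$. Suppose that some trajectory does not park. By Lemmas III.2 and III.4, it is forward, and $x/L$ takes values below $-\delta$ and above $\delta$ at arbitrarily late times.

There are then intervals, starting at times $t_k\to\infty$, on which $x/L$ passes from $-\delta$ to $0$ within $[-\delta,0]$. On them, Lemma III.1(a) gives $|y|\ge\delta L^{3/2}\ge|x|^{3/2}$. Since $P$ is even in $Y$, we may assume $y>0$ along a subsequence.

Rescale with $\lambda_k^2=L(t_k)$, and pass to a limit of the states at $t_k$. The limit orbit of (12) starts with $X=-\delta$ and $Y\ge\delta$. In forward time it satisfies $Y\ge|X|^{3/2}$ as long as $X<0$.

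Moreover, $A\ge0$ on the whole orbit, including its past. Indeed, a compact piece of it is approximated by pieces of the trajectory on which $f\to0$, and these occur at late times. By (13), $A>0$ wherever $Y\ne0$.

If $\cos\psi\le0$, then $X\le-\delta$ in forward time, and the orbit stays in a compact subset of $\{Y>0\}$. This is impossible. The orbit therefore traces a maximal solution of (14), on an interval $(X_0,X_1)$ with $X_1\ge0$.

If $X_0=-\infty$, concavity gives $Y=O(|X|)$. If $X_0$ is finite, $Y$ has a finite limit there. Were this limit positive, the monotone slope $w<\Pi$ would also have a finite limit. The limiting state would not be an equilibrium, by (13), so it would belong to the orbit. There $A>0$, which contradicts maximality.

In both cases $Y/|X|^{3/2}\to0$ as $X\downarrow X_0$. We have found an arch, contrary to $\ell<\ell_L$.

### C. Circling for $\ell>\ell^*$

By Lemma A.1, the ratio $|w|/Y^{1/3}$ at $X=0$ takes at most two values over all tip solutions of $P$ and of its mirror image. Choose $w_*$ larger than these values and larger than $|\Pi(0,1)|+1$. Call a pose a *gate* if

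$$x=0,\qquad a>0,\qquad y\cos\theta>0,\qquad |\tan\theta|<w_*|y|^{1/3}.$$

Gates exist at every small height $y\ne0$, as one sees by choosing a rescaled slope slightly below $\Pi(0,1)$.

We claim that a trajectory through a gate with sufficiently small $f$ next meets $x=0$ at a gate with the opposite sign of $y$. Suppose that this fails for gates with heights $y_k\to0$. After a rotation by $\pi$ if necessary, we may assume $y_k>0$. Rescale with $\lambda_k^3=y_k$ and pass to a convergent subsequence.

The limit starts at $Z=(0,1)$ with $\cos\psi>0$ and $A\ge0$. By (13), it follows a solution of (14) to a point $(X_1,0)$ with $X_1>0$. There $P_X>0$ and $P_Y\to0^+$, so $w<\Pi\to-\infty$. We can therefore choose times at which the rescaled states of the trajectories tend to $(X_1,0,-\pi/2)$. At these times $A\to0$, and the trajectories have stayed in $x>0$ since leaving their gates.

The limiting state is an equilibrium of (12), so we pass it using the arclength $\sigma$ of $Z$, measured from these times. By (11),

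$$\frac{dA}{d\sigma}=-e^\top\nabla^2f_{\lambda_k}\,e+\langle G,(-\sin\psi,\cos\psi)\rangle\frac{D^3K}{\ell A}.$$

Thus $d(A^2)/d\sigma\le C$, with $C$ independent of $k$, and $A\le o(1)+C\sqrt\sigma$.

Fix a small $\sigma_0<X_1/2$. For $\sigma\le\sigma_0$, the vector $G$ is within $o(1)+C\sigma$ of $(-P_X(X_1,0),0)$. By continuity, $e$ stays within $o(1)+C\sqrt\sigma$ of $(0,-1)$. In particular,

$$Y\le o(1)-\sigma/2\qquad(0\le\sigma\le\sigma_0). \tag{16}$$

Pass to a subsequence along which the states at $\sigma=\sigma_0/j$ converge for every $j\ge1$. Each limit has $Y<0$, $\sin\psi<0$, $G_1<0$, $G_2>0$ and $A\ge0$. These inequalities force $\cos\psi<0$.

The forward orbit of (12) from the $j$th limit satisfies $Y\le-\sigma/2$ while $\sigma\le\sigma_0$, by (16). It cannot remain in a compact subset of $\{Y<0\}$, so it reaches $\sigma_0$ in finite time. By continuous dependence, all the limits lie on one orbit.

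They tend to $(X_1,0,-\pi/2)$ as $j\to\infty$. After a rotation by $\pi$, this orbit is therefore a tip solution of the mirror image of $P$. By Lemma A.1, it crosses $X=0$ transversally, with $Y<0$, $A>0$ and $|w|<w_*|Y|^{1/3}$. For large $k$, so does the $k$th trajectory. This contradiction proves the claim.

Since $f$ decreases, the claim can be iterated. Each passage between gates decreases $\varphi$ by $\pi$, so the trajectory circles. The gates form a relatively open subset of $\{x=0\}$, to which the flow is transversal. Hence a nonempty open set of initial poses circles.

Finally, $\ell^*=0$ would contradict Proposition III.5(i), and $\ell^*=\infty$ would contradict Proposition III.6. Thus $0<\ell^*<\infty$. ∎
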